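# Tight Limits on Improving Threshold Incentives for Coded Machine Learning with Absent Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold mechanism of Ding, Fang, Duan, and Huang hires the cheapest workers for a coded computation and pays them a common wage. Their platform knows how many workers have each of $M$ cost types, but not who has which. If these counts are exact, checking the reports against them removes all information rent. This paper determines, up to constant factors, how much improvement survives when up to $b$ counted workers may be absent. We use their large-pool runtime formula, with equally fast workers and more than $b$ workers per type, and we require truthfulness in expectation for every pattern of absences. We prove that on every such instance, no mechanism can guarantee a relative saving over the threshold mechanism's no-absence cost larger than
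$$O\!\left(\frac{\log^2(1+\min\{M,b\})}{b}\right),$$
however large the pool is. For all $M\ge2$ and $b\ge1$, we construct an instance and a dominant-strategy mechanism that attain this order. The cost lower bound extends to workers with different known speeds, when each speed class has its own threshold and up to $b$ absences.

## I. Introduction

### A. Background and Motivations

Coded machine learning lets a platform finish a computation without waiting for its slowest workers [3], [4]. Ding, Fang, Duan, and Huang [1] asked how the platform should recruit these workers when their costs are private. Their answer is a *threshold mechanism*, which ranks workers by cost-performance ratio and pays everyone up to a threshold at the threshold's rate.

In their incomplete information scenario, the platform knows the exact number of workers of each type. We call this knowledge a *census*. The optimization in [1] is over reward menus, in which one worker's report does not change the terms offered to the others. A census supports better mechanisms.

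For example, take $n$ workers of cost $0$ and $n$ workers of cost $1/2$ per unit time. A team of $m$ workers needs time $1/m$, and the platform values time at rate $n$.

- *Threshold mechanism:* Hiring only the cheap workers costs $1$. Hiring everyone at wage $1/2$ also costs $1$.
- *Checking the census:* If the reports match the census, hire everyone and pay each worker his reported cost. Otherwise, cancel the task. No worker gains by lying alone, and the platform's cost is $3/4$, as under complete information.

This saving persists for every $n$, but one absent worker makes the second mechanism cancel the task. A platform that uses codes to tolerate unreliable workers should also tolerate a few absences. This raises our first question.

**Question 1.** *If up to $b$ workers in the census may be absent, how far can any truthful mechanism improve on the threshold mechanism?*

With many cost types, a census gives the platform many counts against which to check a report. This raises our second question.

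**Question 2.** *How should the platform combine these checks, and how much does the number of types help?*

### B. Contributions

The results use the runtime formula of [1] and assume more than $b$ workers of each type. Truthfulness must hold for every pattern of at most $b$ absences, and a mechanism is evaluated on its worst pattern. Savings are measured against the threshold mechanism's cost when nobody is absent.

- *A lower bound on every instance:* For equally fast workers, no truthful mechanism saves more than an $O(\log^2(1+\min\{M,b\})/b)$ fraction (Theorem 1). The mechanism may be randomized and tailored to the census. What matters is the number of possible absentees, even if they are a vanishing fraction of the pool.
- *A matching mechanism:* On an explicit family of instances, a lottery over thresholds achieves a saving of the same order and is truthful in dominant strategies (Theorem 2). The largest possible saving is therefore $\Theta(1/b)$ for any fixed $M\ge 2$, and $\Theta(\log^2 b/b)$ for $M\ge b\ge2$.
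- *Heterogeneous speeds:* The lower bound also holds against a benchmark with one threshold per known speed class, when each class may have $b$ absences (Proposition 1).

### C. Related Work

Lee et al. [3] and Reisizadeh et al. [4] developed the codes and load assignments behind the runtime formula. The closest work is [1], with journal version [2]. Ng et al. [5] study auctions for workers' effort in coded computing.

The power of exact counts is known. Piketty [7] and Boukouras and Koufopoulos [8] use them to implement first-best outcomes, in the spirit of Crémer and McLean [6]. It is also known that aggregate noise can make individual deviations negligible [9], [10], and that differential privacy limits an individual's influence [11]. In budget-feasible procurement, Anari et al. [12] give a tight worst-case ratio, and Rubinstein and Zhao [13] give instance-wise guarantees against uniform mechanisms. We know of no earlier tight rate for the value of an inexact census.

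Our proofs borrow several ideas. The payment arguments are Myerson's [14], and our instances are the analogue of equal-revenue distributions. Lemma 1 is the binary tree noise of [15], [16] with a cutoff. Hiding one record among Poisson-distributed dummies appears in [17].

Lemma 4 is related to the randomized tree decoder of [18]. It is also related to the recent $\Omega(\log^2 n)$ lower bounds for private continual counting by Bairaktari, Dahl, and Larsen [19] and by Harrison and Leeman [20]. We claim nothing new about that problem. A mechanism needs a smooth rule that gains at every absence pattern, so we construct one directly.

Section II gives the model, Section III the lower bound, and Section IV the matching mechanism. Section V concludes, and the appendices contain the proofs.

## II. System Model and Preliminaries

### A. Platform Modeling: Runtime and Cost

The platform must compute $r$ inner products. Until Section III-C, all workers have the same shifted exponential computation time, with speed $\mu$ and start-up time $a$. Following [1, Lemma 1], we take the expected runtime of a hired set $S$ to be
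$$\frac{r}{\phi|S|},\qquad \phi=\max_{t>a}\frac{1-e^{-\mu(t-a)}}{t}.$$
This is the large-pool runtime under optimal coding, and we adopt it as the model.

Every hired worker is occupied for the whole runtime. The platform minimizes a weighted sum of runtime and rewards. We choose units so that $r=\phi=1$, rewards have weight $1$, and runtime has weight $\gamma>0$.

### B. Worker Modeling: Costs and Absences

There are $M$ types, with private costs $0\le c_1<\dots<c_M$ per unit time. The census lists $N_m$ workers of type $m$. Write $F_m=N_1+\dots+N_m$ and $F_0=0$.

An *absence vector* $K$ counts the missing workers of each type. Given an integer $b\ge1$, we call $K$ *admissible* if
$$K\in\mathbb Z_{\ge0}^M,\qquad |K|\triangleq\sum_mK_m\le b.$$
We assume $N_m>b$ for every $m$. An *admissible population* is a set of present workers whose type counts are $N_m-K_m$ for some admissible $K$.

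The platform knows the costs $c_m$, the census, and $b$. It knows neither $K$ nor any individual's type. We write $e_m$ for the $m$-th unit vector.

### C. Mechanisms and Problem Formulation

In Stage I, the platform commits to a mechanism. This maps each profile of reported types to a lottery over hired sets and rewards. In Stage II, the present workers report. If nobody is hired, the platform's cost is infinite.

Let $p_i$ be worker $i$'s expected reward, and let
$$x_i=\mathbb E\big[\mathbf 1\{i\in S\}/|S|\big]$$
be his expected *share* of the task. If his type is $m$, his payoff is $p_i-c_mx_i$. The platform's cost is $\gamma\,\mathbb E[1/|S|]+\sum_ip_i$. Rewards may depend on finishing ranks, as in [1], since only their expectations matter.

**Definition 1 (Individual Rationality).** In every admissible population, truthful reporting by all workers gives each of them a nonnegative payoff.

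**Definition 2 (Incentive Compatibility).** In every admissible population, no worker gains by misreporting when the others report truthfully.

A mechanism is *truthful* if it satisfies both definitions. It is *dominant-strategy truthful* if truthful reporting is optimal, and gives a nonnegative payoff, whatever the others report.

**Problem 1 (Incentive Design with Absences).** Find $V_b$, the infimum over truthful mechanisms of the platform's largest cost over admissible populations.

### D. Benchmark: The Threshold Mechanism

For equally fast workers, the mechanism of [1, Theorem 2 and Proposition 1] has cost
$$\rho=\min_m\left(c_m+\frac{\gamma}{F_m}\right)\tag{1}$$
when nobody is absent. It picks a minimizer $m^*$, hires all workers who report at most $m^*$, and pays them $c_{m^*}$ per unit time. It remains truthful under absences, and its cost then lies between $\rho$ and $\rho/(1-b/F_{m^*})$.

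We measure the largest possible improvement by
$$G(M,b)=\sup\left(1-\frac{V_b}{\rho}\right),$$
where the supremum is over all instances with at most $M$ types and more than $b$ workers per type.

For functions on $\mathbb R^D$, we write $\nabla_j$ for the derivative in the *prefix direction* $v_j=e_1+\dots+e_j$.

## III. Cost Lower Bound for Truthful Mechanisms

### A. The Lower Bound

Let
$$L=1+\big\lceil\log_2(1+\min\{M,b\})\big\rceil .$$

**Theorem 1.** *For every instance with equally fast workers and $N_m>b\ge1$ for all $m$,*
$$V_b\ \ge\ \left(1-\frac{1441L^2}{b}\right)\rho .$$

Appendix III proves Theorem 1. Combining it with the cost bound in Section II-D gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $V_b$ is at least $1-1441L^2/b-b/F_{m^*}$ times the worst-case cost of the threshold mechanism.*

Thus the threshold mechanism is asymptotically optimal among all truthful mechanisms whenever $b\to\infty$ and $b/F_{m^*}\to0$. Conversely, a guaranteed saving of a fraction $\delta\le 1/2$ requires $b=O(\delta^{-1}\log^2(1/\delta))$, whatever the size of the pool.

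We have not optimized the constants. For $M=10$, Theorem 1 is informative only when $b$ exceeds about $36{,}000$, so it should be read as a statement about orders of growth.

### B. A Hard Distribution of Absences

Subtracting the other workers' reports from the census leaves the vector $K+e_u$, where $u$ is the type of the worker under consideration. The absentees therefore act as decoys for that worker.

We draw the decoys so that $K+e_u$ says little about whether $u$ lies below any threshold. Their numbers are Poisson, with random intensities that come from the following density.

**Lemma 1.** *Let $1\le D\le2^{L-1}$. There is a Lipschitz probability density $\eta$ on $\mathbb R^D$, supported in $[0,1]^D$, such that*
$$\int_{\eta>0}\frac{\max_j|\nabla_j\eta|^2}{\eta}\,dz\le1800L^4 .$$

Appendix I proves Lemma 1.

Averaging a truthful mechanism over workers' identities produces, for each admissible $K$, a share $x_u(K)$ and a reward $p_u(K)$ for each type $u$, and a runtime $t(K)$. If $\bar t$ bounds the runtimes, these satisfy
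$$0\le x_u(K)\le t(K)\le\bar t,\qquad p_u(K)\ge c_ux_u(K),\tag{2}$$
and, whenever $K'=K+e_u-e_m$ is also admissible,
$$p_u(K)-c_ux_u(K)\ge p_m(K')-c_ux_m(K').\tag{3}$$
The next lemma uses only these constraints.

**Lemma 2.** *Fix a census with all $N_m>b$. Let $\rho>0$ be any number for which $g\triangleq\max_m(\rho-c_m)F_m$ is positive. Put*
$$\varepsilon=720L^2/b,\qquad W=(1-\varepsilon-1/b)\rho .$$
*There is a distribution on admissible $K$ such that every family $(x,p,t)$ satisfying (2) and (3) obeys*
$$\mathbb E\Big[\sum_u(N_u-K_u)\big(Wx_u(K)-p_u(K)\big)-g\,t(K)\Big]\le\varepsilon g\bar t .$$

Appendix II proves Lemma 2. The lemma allows the runtime to vary with $K$, so it also covers mechanisms that punish suspicious reports by shrinking the team.

### C. Workers' Heterogeneity in Both Speeds and Costs

Now suppose that workers belong to publicly known classes $\ell$ with throughputs $\phi_\ell$. The runtime is $1/\sum_{i\in S}\phi_i$, and a worker's share is his throughput times his expected occupied time.

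Class $\ell$ has at most $M$ types, with increasing cost-performance ratios $\Omega_{\ell,m}$ and cumulative counts $F_{\ell,m}$. Each type has more than $b$ workers, and each class may have up to $b$ absences.

Since classes are public, the platform can choose a separate threshold $m_\ell$ for each one. The benchmark becomes
$$\rho_{\rm cls}=\min_{(m_\ell)\ne0}\frac{\gamma+\sum_\ell\phi_\ell\,\Omega_{\ell,m_\ell}F_{\ell,m_\ell}}{\sum_\ell\phi_\ell F_{\ell,m_\ell}},$$
where a class with $m_\ell=0$ is not hired and contributes zero to both sums. This is at most the cost of the common threshold in [1, Theorem 2].

**Proposition 1.** *In this setting, every truthful mechanism has worst-case cost at least $(1-1441L^2/b)\rho_{\rm cls}$.*

Appendix III proves Proposition 1. The loss does not grow with the number of classes.

## IV. Incentive Mechanism Design Matching the Bound

### A. Instances and Threshold Lotteries

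In this section, types are numbered $0,\dots,D$. Put $\nu_0=D$, $\nu_j=1$ for $j\ge1$, and $f_j=D+j$. For $n>b$, the instance $\mathcal I(D,n)$ has
$$N_j=n\nu_j,\qquad F_j=nf_j,\qquad c_j=1-\frac D{f_j},\qquad\gamma=nD .$$
Every threshold gives the same cost in (1), namely $\rho=1$. The zero cost $c_0$ is inessential: adding $1$ to all costs only halves the relative savings below.

Given any reports, let $K\in\mathbb Z^{D+1}$ be the census minus the reported counts. A *threshold lottery* draws $j\in\{0,\dots,D\}$ with probability $Q_j(K)$ and hires everyone who reported at most $j$. A worker who reported $u$ has share
$$x_u(K)=\sum_{j\ge u}\frac{Q_j(K)}{F_j-\sum_{i\le j}K_i}$$
and receives
$$p_u(K)=c_ux_u(K)+\sum_{m>u}(c_m-c_{m-1})\,x_m(K+e_u-e_m).\tag{4}$$
Under truthful reporting in an admissible population, the hired set is never empty.

**Lemma 3.** *Suppose that $Q$ does not depend on $n$ and that, for all $K\in\mathbb Z^{D+1}$ and $u<D$,*
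$$Q_u(K)\ge\sum_{j>u}\big(Q_j(K+e_u-e_{u+1})-Q_j(K)\big)_+ .\tag{5}$$
*Then the threshold lottery is dominant-strategy truthful on $\mathcal I(D,n)$. For each admissible $K$, its cost converges as $n\to\infty$ to*
$$C(K)=1+\sum_{j=1}^D\frac1{f_j}\sum_{0\le u<m\le j}\nu_u(c_m-c_{m-1})\big[Q_j(K+e_u-e_m)-Q_j(K)\big].\tag{6}$$

Appendix IV proves Lemma 3. A lottery that ignores the reports costs $1$. Every saving in (6) comes from making a threshold less likely when a worker below it overstates his cost.

### B. Two Cost Types

The instance $\mathcal I(1,n)$ is the example of Section I. Let $Q_1(K)$ be $(K_1+1)/(b+1)$ truncated to $[0,1]$, and let $Q_0=1-Q_1$. The right side of (5) is zero, and (6) gives
$$C(K)=1-\frac1{4(b+1)}\quad\text{for every admissible }K.\tag{7}$$
This mechanism spreads the cancellation threat of Section I over $b+1$ equal steps.

### C. Many Cost Types

With more types, we choose the threshold by a random walk down a ternary tree. The walk compares the apparent absences in neighboring cost ranges, at every scale.

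**Lemma 4.** *Let $D=3^h$ with $h\ge1$. There is a smooth map $R$ from $\mathbb R^D$ to probability vectors on $\{1,\dots,D\}$ with the following properties.*

1. *If $z\ge0$ and $\frac1D\sum_jz_j\le1$, then $\sum_j\nabla_jR_j(z)\ge h^2/5760$.*
2. *At every point, and along every direction of sup norm at most $1$, each $R_j$ has first derivative $O(h^2)$ and second derivative $O(h^4)$. The implied constants are absolute.*

Appendix V proves Lemma 4. Informally, the walk drifts toward ranges with fewer absences. Since absences are nonnegative, the total drift is bounded, so most levels see nearly balanced ranges. Each such level can then react with sensitivity of order $h$, and there are $h$ levels.

Our mechanism sets $z=(D/b)(K_1,\dots,K_D)$ and
$$Q_j(K)=\frac18\Big(\frac{f_j}D\Big)^2R_j(z)+\frac1{4D}\quad(j\ge1),\qquad Q_0=1-\sum_{j\ge1}Q_j .\tag{8}$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $D=3^h$, $h\ge1$, and $b\ge C_0D^4$. For all sufficiently large $n$, the threshold lottery (8) is dominant-strategy truthful on $\mathcal I(D,n)$. In every admissible population, it costs at most*
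$$\left(1-\frac{h^2}{10^5\,b}\right)\rho .$$

Appendix VI proves Theorem 2. Together with Theorem 1 and (7), it determines the order of the largest possible improvement.

**Corollary 2.** *For equally fast workers, uniformly over $M\ge2$ and $b\ge1$,*
$$G(M,b)=\Theta\!\left(\frac{\log^2(1+\min\{M,b\})}{b}\right).$$
*The same holds if only dominant-strategy truthful mechanisms are allowed.*

Appendix VI also proves Corollary 2.

## V. Conclusion

An exact census lets a coded machine learning platform undercut the threshold mechanism by a constant fraction. For equally fast workers under the runtime model of [1], allowing $b$ absences reduces the largest guaranteed saving to $\Theta(\log^2(1+\min\{M,b\})/b)$. The limit holds on every instance with more than $b$ workers per type, and a lottery over thresholds attains it on an explicit family.

Our lower bound relies on truthfulness for every absence pattern. It does not cover Bayesian mechanisms built on a known distribution of absences. The sharp constant also remains open.

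## Appendix I: Proof of Lemma 1

Give each dyadic interval $I$ of $\{1,\dots,2^{L-1}\}$ an independent variable $\xi_I$ with density $\frac12e^{-|\xi|}$. For $i\le D$, let $Y_i=\sum_{I\ni i}\xi_I$, a sum of $L$ terms.

Conditioning on the variables of the non-singleton intervals shows that $Y$ has a positive Lipschitz density $f$.

Every prefix $\{1,\dots,j\}$ is a disjoint union of at most $L$ dyadic intervals. Shifting their variables by $t$ shifts $Y$ by $tv_j$, and changes the joint density of the $\xi_I$ by a factor of at most $e^{L|t|}$. Hence $f(y+tv_j)\le e^{L|t|}f(y)$, and $|\nabla_jf|\le Lf$ almost everywhere.

Since $\mathbb E e^{\xi_I/2}=4/3$,
$$\Pr(\|Y\|_\infty>4L)\le2^{L-1}\cdot2\,(4/3)^Le^{-2L}=\Big(\frac8{3e^2}\Big)^L<\frac12 .$$

Let $\psi(y)=\min\{1,(5-\|y\|_\infty/L)_+\}$ and $Z=\int\psi^2f\ge1/2$. The density $\eta_0=\psi^2f/Z$ is Lipschitz and supported in $[-5L,5L]^D$. Since $|\nabla_j\psi|\le1/L$, we have $|\nabla_j\eta_0|\le3L\psi f/Z$. Thus
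$$\int_{\eta_0>0}\frac{\max_j|\nabla_j\eta_0|^2}{\eta_0}\le\frac{9L^2}Z\le18L^2 .$$
The change of variables $z=\frac12\mathbf 1+y/(10L)$ maps the support into $[0,1]^D$ and multiplies this integral by $100L^2$. ∎

## Appendix II: Proof of Lemma 2

**Step 1: A grid of thresholds.** Let $F(y)$ be the number of census workers with cost at most $y$. By the definition of $g$,
$$(\rho-y)F(y)\le g\quad\text{for all }y\ge0.\tag{9}$$

Put $s_0=0$ and $s_1=g/\rho$. A type $m$ that attains $g$ has $0\le c_m<\rho$, so $s_1\le F(\rho)$. Let $s_2<\dots<s_D$ be the distinct values exceeding $s_1$ among
$$F(\rho/b),\ F(2\rho/b),\ \dots,\ F(\rho),$$
with $D=1$ if there are none. Then $D\le1+\min\{M,b\}\le2^{L-1}$.

Represent type $u$ by the interval $\Lambda_u=(F_{u-1},F_u]$. Define cells $\Gamma_j=(s_{j-1},s_j]$ and weights
$$\beta_j=\frac b6\,s_1^{1/2}s_j^{-3/2}.$$
Writing $|\cdot|$ for the length of an interval,
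$$\sum_j\beta_j|\Gamma_j|\le\frac b6\Big(1+s_1^{1/2}\int_{s_1}^\infty s^{-3/2}\,ds\Big)=\frac b2 .$$

**Step 2: The distribution.** Draw $z$ from the density $\eta$ of Lemma 1. Given $z$, let the $K_u$ be independent Poisson variables with means
$$\lambda_u(z)=\sum_j\beta_jz_j|\Lambda_u\cap\Gamma_j| .$$
Let $P_z$ be the conditional law of $K$, and let $\pi=\int P_z\,\eta(z)\,dz$. Both are zero on vectors with a negative entry.

We have $\mathbb E|K|\le b/2$, so $\pi(|K|\le b)\ge1/2$. The required distribution is $\pi$ conditioned on $|K|\le b$.

**Step 3: The decoys hide every threshold.** For $B\in\mathbb Z_{\ge0}^M$, define
$$Z_B(s)=\sum_u|\Lambda_u\cap(0,s]|\;\pi(B-e_u),\qquad\Delta_j=Z_B(s_j)-s_j\pi(B).$$

The Poisson law satisfies $\partial P(B)/\partial\lambda_u=P(B-e_u)-P(B)$. Therefore
$$\int\frac{\partial P_z(B)}{\partial z_i}\,\eta\,dz=\beta_i(\Delta_i-\Delta_{i-1}).$$
Summing over $i\le j$ and integrating by parts gives
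$$\Sigma_j\triangleq\sum_{i\le j}\beta_i(\Delta_i-\Delta_{i-1})=-\int P_z(B)\,\nabla_j\eta\,dz .$$

Let $E_B=\max_j|\Sigma_j|$. By Cauchy–Schwarz,
$$E_B^2\le\pi(B)\int_{\eta>0}P_z(B)\,\frac{\max_j|\nabla_j\eta|^2}\eta\,dz .$$
In particular, $E_B=0$ when $\pi(B)=0$. With the convention $0/0=0$, Lemma 1 gives
$$\sum_B\frac{E_B^2}{\pi(B)}\le1800L^4.\tag{10}$$

Finally, $\Delta_j=\sum_{i\le j}(\Sigma_i-\Sigma_{i-1})/\beta_i$ with $\Sigma_0=0$, and $1/\beta_i$ increases in $i$. Summation by parts yields
$$|\Delta_j|\le\frac{2E_B}{\beta_j}=\frac{12E_B}b\,s_1\Big(\frac{s_j}{s_1}\Big)^{3/2}.\tag{11}$$

**Step 4: Reduction to thresholds.** Fix $B$ with $1\le|B|\le b+1$, and let $U_B=\{u:B_u\ge1\}$. For $u\in U_B$, the vector $B-e_u$ is admissible. Write $X_u=x_u(B-e_u)$ and $P_u=p_u(B-e_u)$.

Adding (3) in both directions shows that $X_u$ is nonincreasing on $U_B$. For $q\in U_B$, let $d_{B,q}\ge0$ be $X_q$ minus the value of $X$ at the next element of $U_B$. For the last element, let $d_{B,q}=X_q$.

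Apply the reward bound in (2) to the last element, and apply (3) to consecutive elements. With all sums over $q\in U_B$, this gives
$$X_u=\sum_{q\ge u}d_{B,q},\qquad P_u\ge\sum_{q\ge u}c_qd_{B,q},\qquad\sum_qd_{B,q}\le\bar t .$$
Hence
$$WX_u-P_u\le\sum_{q\ge u}(W-c_q)_+\,d_{B,q}.$$

Admissible pairs $(K,u)$ correspond bijectively to pairs $(B,u)$ with $1\le|B|\le b+1$ and $u\in U_B$, through $B=K+e_u$. Using $0\le N_u-K_u\le N_u$, we obtain
$$\sum_{|K|\le b}\pi(K)\sum_u(N_u-K_u)\big(Wx_u(K)-p_u(K)\big)\le\sum_{B,q}d_{B,q}\,(W-c_q)_+Z_B(F_q).\tag{12}$$

The lengths $|\Lambda_u\cap(0,s_1]|$ sum to $g/\rho$. So (2) implies
$$g\,t(K)\ge\rho\sum_u|\Lambda_u\cap(0,s_1]|\,x_u(K).$$
The same regrouping gives
$$\sum_{|K|\le b}\pi(K)\,g\,t(K)\ge\sum_{B,q}d_{B,q}\,\rho\,Z_B(\min\{s_1,F_q\}).\tag{13}$$

**Step 5: Bounding each threshold.** We claim that
$$H_B(q)\triangleq(W-c_q)_+Z_B(F_q)-\rho Z_B(\min\{s_1,F_q\})\le\frac{144\,gE_B^2}{b^2\varepsilon\,\pi(B)}.\tag{14}$$
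If $F_q\le s_1$ or $c_q\ge W$, then $H_B(q)\le0$, and the claim holds.

Otherwise, let $y$ be the smallest positive multiple of $\rho/b$ that is at least $c_q$. Then $y\le\rho$ and $y\le c_q+\rho/b$. Also $F(y)\ge F_q>s_1$, so $F(y)=s_j$ for some $j$. Put $\sigma=s_j/s_1\ge1$. By (9),
$$0<W-c_q\le(\rho-y)-\varepsilon\rho\le\rho\,(1/\sigma-\varepsilon).$$
Since $Z_B$ is nondecreasing, (11) gives
$$
\begin{aligned}
H_B(q)&\le\rho\Big[(1/\sigma-\varepsilon)\big(s_j\pi(B)+|\Delta_j|\big)-s_1\pi(B)+|\Delta_1|\Big]\\
&\le g\Big[-\varepsilon\sigma\pi(B)+\frac{24E_B}b\sqrt\sigma\Big].
\end{aligned}
$$
Maximizing over $\sigma>0$ proves (14).

Subtract (13) from (12), and apply (14), (10), and $\sum_qd_{B,q}\le\bar t$. The difference is at most
$$\frac{144\cdot1800\,L^4}{b^2\varepsilon}\,g\bar t=\frac{\varepsilon g\bar t}2 .$$
Dividing by $\pi(|K|\le b)\ge1/2$ proves the lemma. ∎

## Appendix III: Proofs of Theorem 1 and Proposition 1

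**Theorem 1.** Take a truthful mechanism with worst-case cost $V$. We may assume $V\le\rho$.

For each possible number of absentees, fix one set of present identities. Given an admissible $K$, assign the remaining types to these identities uniformly at random. Let $t(K)$ be the expected runtime. Let $x_u(K)$ and $p_u(K)$ be the expected share and reward of a uniformly chosen type-$u$ worker.

Individual rationality makes expected rewards nonnegative, so $t(K)\le\rho/\gamma$. Thus (2) holds with $\bar t=\rho/\gamma$.

Suppose the chosen worker reports $m$ instead of $u$. His identity and the report profile then have the same joint law as for a truthful, uniformly chosen type-$m$ worker under $K+e_u-e_m$. Averaging incentive compatibility gives (3).

By (1), $g=\gamma$. The shares sum to $1$, so the expression inside the expectation in Lemma 2 equals $W$ minus the platform's average cost at $K$. Therefore $W-V\le\varepsilon\rho$, and
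$$V\ge(1-2\varepsilon-1/b)\rho\ge(1-1441L^2/b)\rho .\qquad∎$$

**Proposition 1.** Put $\rho=\rho_{\rm cls}$, and again assume $V\le\rho$. Define
$$g_\ell=\max\Big\{0,\ \max_m(\rho-\Omega_{\ell,m})F_{\ell,m}\Big\}.$$
By the definition of $\rho_{\rm cls}$, every choice of thresholds satisfies $\sum_\ell\phi_\ell(\rho-\Omega_{\ell,m_\ell})F_{\ell,m_\ell}\le\gamma$, with equality for the best choice. Hence $\sum_\ell\phi_\ell g_\ell=\gamma$.

Average over identities within each class, and let $T\le\rho/\gamma$ be the resulting runtime. Draw the absences of different classes independently. Use Lemma 2 for classes with $g_\ell>0$, and no absences for the others.

Conditionally on the other classes, class $\ell$ satisfies (2) and (3) with costs $\Omega_{\ell,m}$, with $t=\phi_\ell T$, and with $\bar t=\phi_\ell\rho/\gamma$. If $g_\ell>0$, Lemma 2 applies to it. If $g_\ell=0$, all its ratios are at least $\rho>W$, so the inequality of Lemma 2 follows from individual rationality.

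Summing over classes gives
$$W-V\le\varepsilon\sum_\ell g_\ell\phi_\ell\,\rho/\gamma=\varepsilon\rho,$$
and the claim follows as before. ∎

## Appendix IV: Proof of Lemma 3

**Truthfulness.** Fix arbitrary reports of the other workers. Let $n_j$ be one plus the number of those reports that are at most $j$, so $n_j$ is nondecreasing in $j$.

Let $X_u$ be the worker's share if he reports $u$, and let $K$ be the resulting vector. Reporting $u+1$ instead produces $K'=K+e_u-e_{u+1}$. By (5),
$$X_u-X_{u+1}=\frac{Q_u(K)}{n_u}-\sum_{j>u}\frac{Q_j(K')-Q_j(K)}{n_j}\ge0 .$$

By (4), a truthful type-$u$ worker earns
$$U_u=\sum_{m>u}(c_m-c_{m-1})X_m\ge0 .$$
Reporting $u'$ earns him $U_{u'}+(c_{u'}-c_u)X_{u'}$. Because $X$ is nonincreasing, this is at most $U_u$, both for $u'>u$ and for $u'<u$.

**Cost.** As $n\to\infty$, the runtime cost tends to $\sum_jQ_j(K)D/f_j$. The total reward tends to
$$\sum_{j=0}^D\frac1{f_j}\sum_{u\le j}\nu_u\Big[c_uQ_j(K)+\sum_{u<m\le j}(c_m-c_{m-1})\,Q_j(K+e_u-e_m)\Big].$$
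If every $Q_j$ were evaluated at $K$, the bracket would equal $c_jQ_j(K)$. The total cost would then be
$$\sum_jQ_j(K)\,(D/f_j+c_j)=1 .$$
The difference between the actual limit and this value is the sum in (6). ∎

## Appendix V: Proof of Lemma 4

**The walk.** Place $1,\dots,D$ in order at the leaves of a complete ternary tree of height $h$. At an internal node, let $y\in\mathbb R^3$ list the averages of $z$ over its three children.

Let $\Pi$ be the orthogonal projection onto vectors with sum zero, and let $|\cdot|$ denote the Euclidean norm. Put
$$s=\frac{240}h,\qquad w=\frac{\Pi y}s,\qquad\tau=\sqrt{1+|w|^2},\qquad\chi=\frac{|w|^2}\tau .$$

Define $(Jw)_i=w_{i-1}-w_{i+1}$, with indices modulo $3$, and $A=J-\frac12I$. The matrix $J$ is skew-symmetric and $J\mathbf 1=0$. For $w$ with sum zero, $|Jw|^2=3|w|^2$. Hence $Aw$ has sum zero, and
$$|Aw|\le2|w|,\qquad\langle Aw,w\rangle=-\tfrac12|w|^2 .$$
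It follows that
$$\theta(y)=\frac13\mathbf 1+\frac{Aw}{6\tau}$$
is a probability vector.

Start at the root, and move from each node to its child $i$ with probability $\theta_i(y)$. Let $R_j(z)$ be the probability of reaching leaf $j$.

**Property 2.** The map $w\mapsto w/\tau$ has bounded first and second derivatives. Along a direction of sup norm at most $1$, each $\theta_i$ therefore has first derivative $O(h)$ and second derivative $O(h^2)$. Each $R_j$ is a product of $h$ such factors, all in $[0,1]$. The product rule gives property 2.

**Bounded drift.** In one step, the expected change in the average of $z$ over the current node is
$$\sum_i\theta_iy_i-\frac13\sum_iy_i=\frac{s\langle Aw,w\rangle}{6\tau}=-\frac{s\chi}{12}.$$
Under the hypotheses of property 1, this average starts at a value of at most $1$ and ends at a nonnegative value. Hence
$$\mathbb E\sum_{\text{visited internal nodes}}\chi\ \le\ \frac{12}s.\tag{15}$$

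**Sensitivity at one node.** Suppose leaf $j$ lies below child $i$ of a node. Moving $z$ in direction $v_j$ moves that node's $y$ in direction $\alpha^i$, where
$$\alpha^1=(t_1,0,0),\qquad\alpha^2=(1,t_2,0),\qquad\alpha^3=(1,1,t_3).$$
Here $t_i\in[0,1]$ is the fraction of the leaves of child $i$ that are at most $j$.

For arbitrary $t_1,t_2,t_3\in[0,1]$,
$$\sum_i\partial_{\alpha^i}\theta_i=\frac1{6s}\left[\frac{\sum_i(A\Pi\alpha^i)_i}\tau-\frac{\sum_i(Aw)_i\langle w,\alpha^i\rangle}{\tau^3}\right].$$
Direct calculation gives
$$\sum_i(J\alpha^i)_i=0+1+0=1,\qquad\sum_i(\Pi\alpha^i)_i=\frac{2(t_1+t_2+t_3)-3}3\le1 .$$
So the first numerator is at least $1/2$.

For the second numerator, $|\langle w,\alpha^i\rangle|=|\langle w,\alpha^i-\frac12\mathbf 1\rangle|\le|w|$ and $\sum_i|(Aw)_i|\le2\sqrt3\,|w|$. Its absolute value is therefore at most $4|w|^2$. Since $1/\tau\ge1-\chi$ and $|w|^2/\tau^3\le\chi$, we obtain
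$$\sum_i\partial_{\alpha^i}\theta_i\ge\frac1{6s}\Big(\frac12-5\chi\Big).\tag{16}$$

**Property 1.** Apply the product rule to each $\nabla_jR_j$, sum over $j$, and group the terms by the node whose factor is differentiated.

A node contributes the probability of visiting it, multiplied by $\sum_i\partial_{\alpha^i}\theta_i$. Since the derivative is linear in the direction, $t_i$ is here replaced by its conditional mean given that the walk enters child $i$. This mean lies in $[0,1]$, so (16) applies. With (15),
$$\sum_j\nabla_jR_j\ge\frac1{6s}\Big(\frac h2-\frac{60}s\Big)=\frac{h^2}{5760}.\qquad∎$$

## Appendix VI: Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Since $f_j\le2D$, we have $\sum_{j\ge1}Q_j\le3/4$. Thus (8) is a probability vector whose entries are all at least $1/(4D)$.

Changing one report moves $z$ by at most $D/b$ in sup norm. By property 2 of Lemma 4, the right side of (5) is $O(h^2D^2/b)$. As $h^2\le D$ and $b\ge C_0D^4$, condition (5) holds when $C_0$ is large enough. Lemma 3 then gives dominant-strategy truthfulness and formula (6).

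Fix an admissible $K$. Then $z\ge0$ and $\frac1D\sum_jz_j\le1$. We expand each bracket in (6) to first order.

For $j\ge1$, $Q_j$ depends only on coordinates $1,\dots,D$ of $K$. Its first-order terms combine into one derivative, in the direction
$$\sum_{0\le u<m\le j}\nu_u(c_m-c_{m-1})(e_u-e_m).$$
Coordinate $i$ of this vector is zero for $i>j$. For $1\le i\le j$, it equals
$$(c_j-c_i)-f_{i-1}(c_i-c_{i-1})=\Big(\frac D{f_i}-\frac D{f_j}\Big)-\frac D{f_i}=-\frac D{f_j}.$$
The direction is therefore $-(D/f_j)v_j$ on the relevant coordinates. By (8) and property 1, the first-order part of $C(K)-1$ is
$$-\sum_j\frac1{f_j}\cdot\frac D{f_j}\cdot\frac18\Big(\frac{f_j}D\Big)^2\cdot\frac Db\,\nabla_jR_j(z)=-\frac1{8b}\sum_j\nabla_jR_j(z)\le-\frac{h^2}{46080\,b}.$$

By property 2, each bracket has Taylor remainder $O(h^4D^2/b^2)$. For each $j$, the weights of the brackets sum to
$$\frac1{f_j}\sum_{m=1}^jf_{m-1}(c_m-c_{m-1})\le c_j\le\frac12 .$$
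The total remainder is thus $O(h^4D^3/b^2)$, which is $O(h^2/(C_0b))$.

For a large enough absolute constant $C_0$, we conclude that $C(K)\le1-h^2/(50000\,b)$. There are finitely many admissible $K$, so the stated bound holds for all of them once $n$ is large. ∎

**Corollary 2.** Theorem 1 gives the upper bound on $G(M,b)$.

For the lower bound, put $\zeta=\min\{M-1,(b/C_0)^{1/4}\}$.

If $\zeta\ge3$, take $h=\lfloor\log_3\zeta\rfloor$. The instance in Theorem 2 then has at most $M$ types, and $h=\Omega(\log(1+\min\{M,b\}))$. This gives the required saving.

If $\zeta<3$, then $\min\{M,b\}$ is bounded by an absolute constant, and (7) gives $G(M,b)\ge1/(8b)$.

Both mechanisms are dominant-strategy truthful. ∎
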